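\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\RR{{\mathbb R}}
\def\eps{\varepsilon}
\def\one{\mathbf 1}
\def\zero{\mathbf 0}
\DeclareMathOperator{\nxt}{next}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ip{\langle}{\rangle}

\title{On the complexity of reaching a fixed point of the DBA algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DTW Barycenter Averaging (DBA) summarizes $n$ sequences of $m$ points in $\RR^d$ by one sequence of $k$ points. It alternates between aligning and averaging until it reaches a fixed point of these two steps. We determine how hard it is to reach one.
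Finding \emph{any} fixed point, by \emph{any} method, is PLS-complete, even for univariate time series. Hence no efficient initialization or acceleration can give DBA a polynomial worst-case running time, unless all of PLS can be solved in polynomial time.
For DBA itself we prove a lower bound of $\Omega(n^{d(k-5)-1})$ iterations for all fixed $d\ge1$ and $k\ge7$, with $m=k+2$. The known upper bound is $O(n^{dk})$, so the worst-case exponent is $(1-O(1/k))\,dk$.
Random noise removes the hardness. If the mean is updated after each alignment, then on Gaussian perturbations of any input an exact fixed point is reached, with high probability, in time polynomial in $n$, $m$, $k$, $d$ and the inverse noise level. The previous smoothed bound, proved for unmodified DBA, is exponential in $n/d$.
\end{abstract}

\section{Introduction}

The DBA algorithm of Petitjean, Ketterlin and Gan\c{c}arski~\cite{PKG} is the standard heuristic for averaging time series under dynamic time warping (DTW). An optimal average is NP-hard to compute~\cite{BDS,BFN}, and the exact dynamic program of Brill et al.~\cite{Brill} is exponential in the number of series. DBA aims for much less. It looks for a mean sequence and a set of alignments, each of which is optimal for the other. Schultz and Jain~\cite{SJ} showed that this is a necessary condition for a local minimum and that DBA attains it after finitely many iterations.

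Br\"uning, Driemel, Erg\"ur and R\"oglin~\cite{BDER} gave the first bounds on the number of these iterations. For $n$ sequences of length $m$ in $\RR^d$ and a mean of length $k$, they proved the upper bound
\begin{equation}\label{eq:known}
O\Big((2n)^{dk}\tbinom{m+k-2}{m-1}^{2dk}\Big).
\end{equation}
By adapting Vattani's $k$-means instance~\cite{Vattani}, they obtained a lower bound of $2^{\Omega(k)}$ for two sequences in the plane. For Gaussian noise of standard deviation $\sigma$ and $d\ge2$, they bounded the expected number of iterations by $\widetilde O(n^2m^{8n/d+6}d^4k^6\sigma^{-2})$. They also explained why the polynomial smoothed analysis of $k$-means~\cite{AMR} does not seem to carry over. Neither their lower bound nor their smoothed bound covers ordinary time series, where $d=1$.

Complexity results are known for several related problems. Predicting the outcome of the $k$-means method is PSPACE-complete~\cite{RW}. Finding a Hartigan--Wong local optimum of $k$-means is PLS-hard~\cite{MMRS}, and finding a KKT point of a quadratic program is CLS-complete~\cite{FGHS}. These results do not classify the task of DBA. In particular, a Hartigan--Wong move takes its own effect on the means into account. DBA ignores this effect, which creates additional fixed points, and a reduction has to control all of them.

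\paragraph{Objective}
We ask whether the slow behaviour of DBA is a defect of the algorithm or is inherent in finding a fixed point. We study this question in the worst case and under random perturbations, for any number of sequences and in every dimension. We also ask whether the exponent $dk$ in~\eqref{eq:known} is the true one.

\paragraph{Overview}
In Section~\ref{sec:smooth} we analyse a cyclic variant of DBA, which has the same fixed points and the same cost per pass over the data. Its smoothed number of passes is polynomial in all parameters (Theorem~\ref{thm:smooth}).

Section~\ref{sec:sim} contains the tool behind our negative results. DBA on univariate series can simulate any threshold network with a positive semidefinite weight matrix, and the simulation creates no unintended fixed points (Theorem~\ref{thm:sim}). Almost all of the $dk$ coordinates of the mean are available to the network.

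In Section~\ref{sec:lower} we deduce that DBA can take $\Omega(n^{d(k-5)-1})$ iterations for fixed $d$ and $k$ (Theorem~\ref{thm:lower}). In Section~\ref{sec:pls} we prove our main result: computing a fixed point of DBA is PLS-complete, both for $d=1$ and for sequences of length $8$ in high dimension (Theorem~\ref{thm:pls}). The hardness extends to computing any local minimum of the sum of DTW distances.

\subsection{Preliminaries}

We largely use the notation of~\cite{BDER} and write $[n]=\{1,\dots,n\}$. A \emph{warping path} is a sequence of pairs $(t,j)$ that leads from $(1,1)$ to $(m,k)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. Its \emph{cost} for $\gamma\in(\RR^d)^m$ and $C=(c_1,\dots,c_k)\in(\RR^d)^k$ is the sum of $\norm{\gamma_t-c_j}^2$ over its pairs. The least cost is $d_{\rm DTW}(\gamma,C)$. The input consists of sequences $\gamma_1,\dots,\gamma_n$, not necessarily distinct, and the objective is $\mathcal F(C)=\sum_i d_{\rm DTW}(\gamma_i,C)$.

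An \emph{assignment map} $\pi$ consists of one warping path per input sequence. We write $\Psi_\pi(C)$ for the total cost of these paths, and call $\pi$ \emph{optimal for $C$} if $\Psi_\pi(C)=\mathcal F(C)$. Each path assigns a nonempty interval of indices to each \emph{position} $j\in[k]$. Let $S_j(\pi)$ be the multiset of all input points assigned to $j$, so that $n\le\abs{S_j(\pi)}\le nm$. Let $c_j(\pi)$ be their average, $C_\pi=(c_1(\pi),\dots,c_k(\pi))$ and $I_\pi=\Psi_\pi(C_\pi)$. Expanding the squares gives
\begin{equation}\label{eq:inertia}
\Psi_\pi(C)=I_\pi+\sum_{j=1}^k\abs{S_j(\pi)}\,\norm{c_j-c_j(\pi)}^2 .
\end{equation}

PLS is the class of local search problems in which an initial solution, the cost of a solution, and an improving neighbour (if there is one) can be computed in polynomial time~\cite{JPY}. In complexity statements, coordinates are rationals in binary and $k$ is given in unary.

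\subsection{The DBA Algorithm}\label{sec:dba}

DBA starts from some assignment map. An \emph{iteration} replaces the current map $\pi$ by a map that is optimal for $C_\pi$. Our results hold however ties are broken. We call $\pi$ a \emph{fixed point} if it is optimal for $C_\pi$. DBA runs as long as the cost decreases, so it does not stop before it has met a fixed point.

Every local minimizer $C$ of $\mathcal F$ yields a fixed point~\cite{SJ}. Indeed, let $\pi$ be optimal for $C$. Then $\Psi_\pi\ge\mathcal F$ with equality at $C$. So $C$ locally minimizes $\Psi_\pi$, and $C=C_\pi$ by~\eqref{eq:inertia}.

\emph{Cyclic DBA} changes only the order of the operations, in the manner of incremental EM~\cite{NH}. It repeats the following \emph{pass} until a pass changes nothing. For $i=1,\dots,n$:
\begin{enumerate}
\item Compute an optimal warping path between $\gamma_i$ and $C_\pi$.
\item If it is strictly cheaper than the current path of $\gamma_i$, put it into $\pi$ and update $C_\pi$.
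\end{enumerate}
The final map is a fixed point. If the sum and size of each $S_j(\pi)$ are maintained, a pass takes $O(nmkd)$ arithmetic operations, like an iteration of DBA.

\section{Smoothed Analysis}\label{sec:smooth}

We use the model of~\cite{BDER}. The input points are placed arbitrarily in $[0,1]^d$, and every coordinate receives independent Gaussian noise of standard deviation $\sigma\le1$. The initial assignment map may depend on the noise. We assume $m\ge2$, since otherwise there is only one map.

\begin{theorem}\label{thm:smooth}
Let $d\ge1$ and $0<p<1$. With probability at least $1-p$, cyclic DBA reaches a fixed point from every initial assignment map within
\[
O\left(\frac{d\,n^2m^6(m+k)}{\sigma^2}\Big(\frac{n^2m^8}{p}\Big)^{2/d}\ln\frac{4nmd}{p}\right)
\]
passes. For $d\ge2$, the expected number of passes is polynomial in $n,m,k,d$ and $1/\sigma$.
\end{theorem}

The analysis in~\cite{BDER} separates all possible mean points from each other, and there are exponentially many of them. We only separate the possible \emph{changes}. As in~\cite{AMR}, we use that a mean which barely moves must lie near a location determined by the points it gains and loses.

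A \emph{pattern} is a vector $\chi=\one_{\{i\}\times J'}-\one_{\{i\}\times J}\in\RR^{[n]\times[m]}$, where $i\in[n]$ and $J\ne J'$ are nonempty intervals of $[m]$. There are at most $nm^4$ patterns. Let $\nu(\chi)$ be the sum of the entries of $\chi$, and put $\hat\chi=\chi/\nu(\chi)$ if $\nu(\chi)\ne0$. For any $\psi\in\RR^{[n]\times[m]}$ write $X\psi=\sum_{i,t}\psi_{i,t}\gamma_{i,t}$. Define $\delta$ as the minimum of
\[
\norm{X\chi}\ \text{ over patterns with }\nu(\chi)=0,\qquad
\norm{X\hat\chi-X\hat\chi'}\ \text{ over patterns with }\hat\chi\ne\hat\chi'.
\]

\begin{lemma}\label{lem:delta}
For every $r>0$ we have $\mathbb P\{\delta\le r\}\le n^2m^8(rm^2/\sigma)^d$.
\end{lemma}
\begin{proof}
The minimum ranges over at most $n^2m^8$ quantities $\norm{X\psi}$. Each $\psi$ has an entry of absolute value at least $m^{-2}$, because $\abs{\nu(\chi)}\le m$. So the coordinates of $X\psi$ are independent Gaussians with standard deviation at least $\sigma/m^2$. Each lies in $[-r,r]$ with probability at most $rm^2/\sigma$. Now take a union bound.
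\end{proof}

\begin{lemma}\label{lem:twopass}
Consider two consecutive passes, the second of which changes a path. Then some update in these passes moves some point of the mean by at least $\delta/(4nm)$.
\end{lemma}
\begin{proof}
Suppose that all movements are smaller. If an update changes the interval that $\gamma_i$ assigns to position $j$ from $J$ to $J'$, we say that the corresponding pattern $\chi$ \emph{occurs at $j$}. If $c_j,c_j'$ are the old and new mean point and $S_j'$ is the new multiset, then
\[
X\chi-\nu(\chi)\,c_j=\abs{S'_j}\,(c'_j-c_j).
\]
The right side has norm less than $\delta/4$. Hence $\nu(\chi)\ne0$ and $\norm{X\hat\chi-c_j}<\delta/4$. During the at most $2n$ updates, $c_j$ moves by less than $\delta/2$ in total. So any two patterns that occur at $j$ satisfy $\norm{X\hat\chi-X\hat\chi'}<\delta$. This forces $\hat\chi=\hat\chi'$, and thus $\chi'=\pm\chi$. In particular, at most one sequence changes its interval at $j$ during the two passes.

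Let $\gamma_i$ change its path in the second pass. Let $w,w',w''$ be its paths before, between and after the passes, with intervals $J_j,J_j',J_j''$. Let $C^1$ and $C^2$ be the means just before its two turns. Put
\[
D_j(c)=\sum_{t\in J''_j}\norm{\gamma_{i,t}-c}^2-\sum_{t\in J'_j}\norm{\gamma_{i,t}-c}^2 .
\]
The path $w'$ is optimal for $C^1$, and $w''$ is strictly cheaper than $w'$ for $C^2$. Therefore $\sum_jD_j(c^2_j)<0\le\sum_jD_j(c^1_j)$. We obtain a contradiction by showing that $D_j(c_j^2)\ge D_j(c_j^1)$ for every $j$.

This is trivial if $J''_j=J'_j$. Otherwise no other sequence changes its interval at $j$. If $J_j=J'_j$, then $c^1_j=c^2_j$ and we are done. If not, the two patterns of $\gamma_i$ at $j$ are equal or opposite. Their sum has entries in $\{-1,0,1\}$, so they are opposite and $J''_j=J_j$. Let $f(c)$ and $f'(c)$ be the sums of squared distances from $c$ to the multiset at $j$ before and after the first turn of $\gamma_i$. Then $D_j=f-f'$, the point $c^1_j$ minimizes $f$, and $c_j^2$ minimizes $f'$. Hence
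\[
D_j(c^2_j)-D_j(c^1_j)=\big(f(c_j^2)-f(c_j^1)\big)+\big(f'(c^1_j)-f'(c^2_j)\big)\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We finish with the potential argument of~\cite{BDER}. Let $B=\max_{i,t}\norm{\gamma_{i,t}}^2$. Every map has $I_\pi\le\Psi_\pi(0)\le n(m+k)B$. By~\eqref{eq:inertia}, every update decreases $I_\pi$, and it does so by at least $n\eta^2$ if a mean point moves by $\eta$. Grouping the passes into pairs and applying Lemma~\ref{lem:twopass}, we see that their number $P$ satisfies
\[
P\le2+32\,n^2m^2(m+k)B/\delta^2 .
\]
By Lemma~\ref{lem:delta}, $\delta>\sigma m^{-2}\big(p/(2n^2m^8)\big)^{1/d}$ except with probability $p/2$. By the Gaussian tail bound, $B\le d\big(1+\sqrt{2\ln(4nmd/p)}\big)^2$ except with probability $p/2$. This gives the stated bound, which we denote by $P(p)$.

No map is visited twice, so $P\le M:=m^{2nk}$ always. Thus $\mathbb E[P]\le1+\int_{1/M}^1P(p)\,dp$. For $d\ge2$ we have $p^{-2/d}\le1/p$, and the integral is polynomially bounded because $\ln M=2nk\ln m$.
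\end{proof}

\begin{remark}
Ordinary iterations never increase $I_\pi$. The same bound on the number of passes therefore holds if an iteration of DBA is inserted after every second pass.
\end{remark}

\section{Simulation of threshold networks}\label{sec:sim}

We consider symmetric threshold networks with parallel updates~\cite{GO}, restricted to positive semidefinite weights.

\begin{definition}
A \emph{switch system} with $N\ge1$ switches consists of a positive semidefinite matrix $W\in\RR^{N\times N}$ and thresholds $\theta\in\RR^N$. In a \emph{state} $s\in\{0,1\}^N$, the \emph{field} of switch $i$ is $h_i(s)=(Ws)_i-\theta_i$. A state $s'$ is a \emph{successor} of $s$ if $s'_i=1$ whenever $h_i(s)>0$ and $s_i'=0$ whenever $h_i(s)<0$. A state is \emph{stable} if it is a successor of itself. The system \emph{lives in $\RR^D$} if $W$ is the Gram matrix of vectors $f_1,\dots,f_N\in\RR^D$.
\end{definition}

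\begin{theorem}\label{thm:sim}
Let a system with $N$ switches live in $\RR^D$, and let $d(k-5)\ge D+1$ and $n\ge10^8k^2N$. There are $n$ sequences of length $m=k+2$ in $\RR^d$ and a class of \emph{regular} assignment maps with the following properties. Each regular map has a state, every state occurs, and:
\begin{enumerate}
\item[(i)] Every fixed point of DBA is regular, and its state is stable.
\item[(ii)] If $\pi$ is regular with state $s$, then every optimal map for $C_\pi$ is regular, and its state is a successor of $s$.
\end{enumerate}
Moreover, given rational $W$ and $\theta$, one can compute in polynomial time a rational instance with these properties and $d=1$, and also one with $k=6$. The state of a regular map can be read off from its paths.
\end{theorem}

\subsection{Construction}

Most input sequences will be zero, so that every possible mean is small compared with the points of the other sequences. These sequences then avoid using any point twice, and they only decide where to put their two surplus points. Two anchor sequences force the mean into a zigzag with two zeros. Each switch is a sequence that puts its surplus at one of the zeros. Changing this choice shifts the sequence by a full period of the zigzag. The large terms then cancel, and the mean moves by a small vector that we can prescribe.

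\paragraph{Removing the thresholds}
Put $g_i=(f_i,-\theta_i/\Lambda)$ and $b=(0,\Lambda)$ in $\RR^{D+1}$, and let $v(s)=b+\sum_is_ig_i$. Then $\ip{g_i,v(s)}=h_i(s)+\theta_i\ip{\theta,s}/\Lambda^2$. We choose $\Lambda$ so large that
\begin{equation}\label{eq:sign}
\ip{g_i,v(s)}\text{ has the sign of }h_i(s)\text{ whenever }h_i(s)\ne0 .
\end{equation}

Let $Y$ be the space of all $y\in(\RR^d)^m$ with $y_t=0$ unless $4\le t\le k-2$. The map $\partial y=(y_{j+2}-y_j)_{j\in[k]}$ is injective on $Y$. Its image has dimension $d(k-5)$, and every vector in the image vanishes at the positions $1$, $k-1$ and $k$. We embed $\RR^{D+1}$ into $\partial Y$ by a linear map that multiplies all inner products by the same positive number. This preserves~\eqref{eq:sign}. From now on, $b\in\partial Y$ and $g_i=\partial y^i$ with $y^i\in Y$. Put
\[
Z=100k,\qquad\Gamma=37Z,\qquad\Delta=10^5k^2 .
\]
After scaling the embedding, all points $b_j$ and $y^i_t$ have norm at most $1/(200m\Gamma)$. Since $n\ge1000N\Delta$, we have
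\begin{equation}\label{eq:small}
1+6N(\Delta+1)\le n/100 .
\end{equation}

\paragraph{The sequences}
Let $e$ be the first unit vector of $\RR^d$ and let $\xi_t=(-1)^{k-t}$. Put $z_1=z_{k-1}=0$, and $z_j=\xi_je$ for $2\le j\le k-2$. The input consists of the following sequences.
\begin{itemize}
\item For each $i\in[N]$, a \emph{switch sequence} with points $\gamma_{i,t}=\Delta\xi_te+y^i_t$.
\item Two \emph{anchors} $a^+$ and $a^-$ with $a^\pm_k=a^\pm_{k+1}=nZe$, $a^\pm_{k+2}=16nZe$ and
\[
a^\pm_t=\pm2ne+\frac12\Big(nz_t+b_t-\sum_{i=1}^N\gamma_{i,t}\Big)\qquad(t<k).
\]
By~\eqref{eq:small}, $n\le\norm{a_t^\pm}\le3n$ for $t<k$.
\item $n-N-2$ \emph{zero sequences}, all of whose points are $0$.
\end{itemize}

\paragraph{Regular maps}
Call a warping path \emph{tight} if it uses every index $t\in[m]$ exactly once. A tight path is a nondecreasing surjection $\tau\colon[m]\to[k]$. It satisfies $\tau(t)\le t$ and assigns at most three points to each position. Let $\tau^1$, $\tau^0$ and $\tau^*$ be the tight paths that assign three points to position $1$, $k-1$ and $k$, respectively. A map is \emph{regular with state $s$} if
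\begin{itemize}
\item both anchors use $\tau^*$,
\item each zero sequence assigns exactly one point to each position other than $1$ and $k-1$, and
\item switch sequence $i$ uses $\tau^{s_i}$, for every $i\in[N]$.
\end{itemize}

\subsection{Analysis}

\begin{lemma}\label{lem:regular}
Let $\pi'$ be optimal for $C_\pi$, and suppose that $\pi$ is regular or that $\pi=\pi'$. Then $\pi'$ is regular.
\end{lemma}
\begin{proof}
Write $c_j=c_j(\pi)$ and $u_j=\ip{c_j,e}$. Each property that we derive for $\pi'$ holds for all regular maps. In both cases of the lemma, we may therefore use it for $\pi$ in the subsequent steps.

We first record a fact about zero sequences. A path that assigns $n_j$ points to position $j$ costs $\sum_jn_j\norm{c_j}^2$. Here $n_j\ge1$ and $\sum_jn_j\ge k+2$, and the two surplus points can be put anywhere. An optimal path thus has $n_j=1$ if $\norm{c_j}$ is not minimal, and $n_j\le3$ if $c_j\ne0$.

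\emph{Step 1: anchors and switch sequences use tight paths.}
An input point occurs at most once in $S_j(\pi)$, and $\abs{S_j(\pi)}\ge n$. Summing the norms of all input points gives $\norm{c_j}\le6k+36Z+m\le\Gamma$. Consider a sequence whose points $p_t$ have norm at least $A>\Gamma$. A tight path costs at most $\sum_t(\norm{p_t}+\Gamma)^2$, and any other path costs at least $\sum_t(\norm{p_t}-\Gamma)^2+(A-\Gamma)^2$. So it suffices to check
\[
(A-\Gamma)^2>4\Gamma\sum_t\norm{p_t}.
\]
For a switch sequence take $A=\Delta-1$. The left side is at least $0.98\Delta^2$ and the right side is at most $4\Gamma m(\Delta+1)\le0.2\Delta^2$. For an anchor take $A=n$. The left side is at least $0.98n^2$ and the right side is at most $4\Gamma\cdot19nZ\le0.3n^2$.

Together with the fact about zero sequences, or with the regularity of $\pi$, this gives
\begin{equation}\label{eq:3n}
\abs{S_j(\pi)}\le3n\quad\text{if }j\notin\{1,k-1\}\text{ and }c_j\ne0 .
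\end{equation}

\emph{Step 2: the anchors use $\tau^*$.}
For $j<k$, the multiset $S_j(\pi)$ contains at most six anchor points, none of which is a last point. Hence $\norm{c_j}\le7Z$ by~\eqref{eq:small}. The multiset $S_k(\pi)$ contains both last points and no anchor point of index less than $k$. The first coordinate of its sum is therefore at least $32nZ-n/100$, and $u_k\ge10Z$ by~\eqref{eq:3n}.

Up to a constant, a tight path $\tau$ of an anchor costs $\sum_t\norm{c_{\tau(t)}}^2-2\sum_t\ip{a^\pm_t,c_{\tau(t)}}$. The first sum varies by at most $2\Gamma^2$ between tight paths. If $\tau\ne\tau^*$, then $\tau(k)<k$. Compared with $\tau^*$, the second sum then adds at least $2nZ\cdot3Z$ to the cost for $t=k$, a nonnegative amount for $t>k$, and at least $-2\cdot3n\cdot14Z$ for each $t<k$. So $\tau$ is more expensive than $\tau^*$ by at least $6nZ^2-84knZ-2\Gamma^2>0$.

\emph{Step 3: the zero sequences.}
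By Step 2, the anchors contribute $nz_j+b_j-\sum_{i\le N}\gamma_{i,j}$ to the sum of $S_j(\pi)$ for $j<k$. By~\eqref{eq:small}, the whole sum is within distance $n/100$ of $nz_j$. With~\eqref{eq:3n} and $u_k\ge10Z$ we obtain
\begin{equation}\label{eq:zigzag}
\norm{c_1},\norm{c_{k-1}}\le0.01,\qquad\xi_ju_j\ge0.33\quad\text{for }j\notin\{1,k-1\}.
\end{equation}
Only $c_1$ and $c_{k-1}$ can have minimal norm, so the zero sequences behave as required.

\emph{Step 4: the switch sequences.}
For a tight path $\tau$, let $j+o_j$ be the last index assigned to position $j$. Then $0=o_0\le o_1\le\dots\le o_k=2$. Since $2\xi_t=\xi_t-\xi_{t-1}$, summation by parts gives
\[
2\sum_t\xi_tu_{\tau(t)}=\xi_mu_k-\xi_0u_1+\sum_{j<k}(-1)^{o_j}\xi_j(u_j-u_{j+1}).
\]
Up to a constant independent of $\tau$, the cost of $\tau$ for switch sequence $i$ is therefore
\begin{equation}\label{eq:cost}
2\Delta\sum_{j:\;o_j=1}\xi_j(u_j-u_{j+1})+\sum_{j=1}^k(o_j-o_{j-1})\norm{c_j}^2-2\sum_t\ip{y^i_t,c_{\tau(t)}} .
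\end{equation}
The last term has absolute value at most $0.01$, and $\xi_j(u_j-u_{j+1})\ge0.32$ for all $j<k$ by~\eqref{eq:zigzag}. For $\tau^0$ and $\tau^1$, the value of~\eqref{eq:cost} is less than $0.02$. Any other tight path has some $o_j=1$ or puts both surplus points at a position other than $1$ and $k-1$. Its value is at least $2\cdot0.33^2-0.01>0.2$, so it is not optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Let $\pi$ be regular with state $s$, and let $j<k$. The points that switch sequence $i$ assigns to $j$ sum to $\gamma_{i,j}+s_ig_{i,j}$. For $2\le j\le k-2$ this is the definition of $\partial$. For $j\in\{1,k-1\}$ it holds because $y^i$ vanishes at $j,j+1,j+2$ and the two surplus points cancel. Thus $S_j(\pi)$ has sum $nz_j+v_j(s)$, and
\[
c_1=c_{k-1}=0,\qquad c_j=\xi_je+v_j(s)/n\quad(2\le j\le k-2).
\]
By~\eqref{eq:cost}, the cost of $\tau^1$ minus the cost of $\tau^0$ for switch sequence $i$ is
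\[
-2\sum_{t=4}^{k-2}\ip{y^i_t,c_{t-2}-c_t}=-\frac2n\ip{g_i,v(s)} .
\]
With~\eqref{eq:sign} and Lemma~\ref{lem:regular}, this proves (ii). A fixed point is regular by Lemma~\ref{lem:regular}, so (ii) implies (i).

Now let $W$ and $\theta$ be rational. Symmetric Gaussian elimination writes $W$ as a sum of matrices $\alpha xx^{\mathsf T}$ with rational $x$ and rational $\alpha>0$. A fraction $\alpha=P/Q=PQ/Q^2$ is a sum of $O(\log(2PQ))$ rational squares: expand $PQ$ in binary and write each power of two as a sum of at most two squares. This yields rational vectors $f_i$ in polynomial time, with $D$ polynomially bounded. A nonzero field is at least the inverse of the common denominator of $W$ and $\theta$ in absolute value, so $\Lambda$ needs only polynomially many bits.

For $d=1$, take $k=4D+6$ and send $x\in\RR^{D+1}$ to $\partial y$, where $y_{4a}=x_a$ for $a\in[D+1]$ and all other $y_t$ vanish. For $k=6$, take $d=D+1$ and $y_4=x$. Both embeddings are rational and double all inner products. Finally, take $n=10^8k^2N$.
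\end{proof}

\section{Lower bound}\label{sec:lower}

We build a switch system in which each dimension multiplies the running time by $q$ at the price of $3q$ switches. The idea of resetting and rerunning a smaller instance was used for $k$-means by Arthur and Vassilvitskii~\cite{AV} and by Vattani~\cite{Vattani}. Here one additional dimension pays for arbitrarily many reruns.

\subsection{Construction}

Fix $q\ge1$. Call a system with vectors $f_i$ \emph{$T$-slow} if it has the following properties.
\begin{itemize}
\item There is a vector $u$ with $\ip{f_i,u}\ge1$ for all $i$.
\item The sequence of successors of $\zero$ meets no zero field and first reaches $\one$ after exactly $T$ steps.
\item All fields are positive at $\one$.
\end{itemize}
In $\RR^1$, take $f_i=1$ and $\theta_i=i-\frac32$ for $i\in[q]$. These switches turn on one after the other, so the system is $q$-slow.

Given a $T$-slow system in $\RR^D$, put $\mu(s)=\sum_is_i\ip{f_i,u}$ and choose $K>\max_ih_i(\one)$. We extend the system to $\RR^{D+1}$. The old switches get the vectors $(f_i,0)$ and keep their thresholds. We add switches $r=1,\dots,3q$ with vectors $(\beta_ru,H)$, where $H$ is large, and with the following values.
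\[
\begin{array}{c|c|c|l}
r\bmod3&\beta_r&\text{threshold}&\text{purpose}\\\hline
1&1&H^2(r-1)+\mu(\one)-\frac12&\text{wait for the old system}\\
2&-K-1&H^2(r-\frac32)&\text{reset it}\\
0&K&H^2(r-\frac32)&\text{release it}
\end{array}
\]

\subsection{Analysis}

\begin{lemma}\label{lem:slow}
For large $H$, the extended system is $T'$-slow with $T'=q(T+3)+T$.
\end{lemma}
\begin{proof}
Write $(s,a)$ for the state in which the old switches are in state $s$ and exactly the first $a$ new switches are on. For $a\equiv0,1,2\pmod3$, old switch $i$ has the field
\[
h_i(s),\qquad h_i(s)+\ip{f_i,u},\qquad h_i(s)-K\ip{f_i,u},
\]
respectively. Up to a term bounded independently of $H$, the field of new switch $r$ is $H^2(a-r+1)$ if $r\equiv1$, and $H^2(a-r+\frac32)$ otherwise. So it is positive for $r\le a$, negative for $r\ge a+2$, and positive for $r=a+1\not\equiv1$. For $r=a+1\equiv1$ it equals exactly $\mu(s)-\mu(\one)+\frac12$, which is positive if $s=\one$ and negative otherwise.

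For $a=0,3,\dots,3q-3$ the run is therefore
\[
(\zero,a)\xrightarrow{\ T\text{ steps}\ }(\one,a)\to(\one,a+1)\to(\one,a+2)\to(\zero,a+3).
\]
Another $T$ steps lead from $(\zero,3q)$ to $(\one,3q)$, where all fields are positive. No field vanishes on the way. Finally, the vector $(u,H)$ has inner product at least $1$ with all switch vectors when $H$ is large.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge1$, $k\ge7$ and $n\ge3\cdot10^8dk^3$. There are $n$ sequences of length $k+2$ in $\RR^d$ and an initial assignment map from which DBA performs at least
\[
\Big\lfloor\frac{n}{3\cdot10^8\,dk^3}\Big\rfloor^{d(k-5)-1}
\]
iterations.
\end{theorem}
\begin{proof}
Let $q$ be the base and $D$ the exponent of this expression. By induction, Lemma~\ref{lem:slow} gives a $T$-slow system in $\RR^D$ with $T\ge q^D$ and $N\le3qD$ switches. Then $n\ge10^8k^2N$, so Theorem~\ref{thm:sim} applies. Start DBA from a regular map with state $\zero$. By (ii) it follows the run of the system. The first $T$ states of that run are not stable, so by (i) none of the first $T$ maps is a fixed point.
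\end{proof}

For fixed $d$, $k$ and $m=k+2$, the worst case thus lies between $\Omega(n^{d(k-5)-1})$ and the bound $O(n^{dk})$ from~\eqref{eq:known}. For $d=1$ and $n=6\cdot10^8k^3$ we obtain $2^{k-6}$ iterations on univariate series.

\section{Hardness of finding a fixed point}\label{sec:pls}

We reduce from the following problem. Given Boolean circuits for a map $\nxt$ from bit strings of a fixed length to themselves, and for a function $V$ from these strings to $\{0,\dots,2^L-1\}$, find $x$ with $V(\nxt(x))\le V(x)$. This problem is PLS-complete: it contains the circuit problem \textsc{Flip} of~\cite{JPY}, with $\nxt(x)$ a best neighbour of $x$. By Theorem~\ref{thm:sim}, it suffices to build a switch system in which every stable state reveals a solution.

\subsection{Construction}

The system performs a binary search for a large value of $V$. Each query ``is there an $x$ with $V(x)\ge y$?'' is handled by an \emph{amplifier}. An amplifier can answer yes only if it holds a certificate, and it must answer yes if it is offered one. Computations in which only the positive answers are certified are a familiar description of PLS in bounded arithmetic~\cite{BK,KT}.

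The obstacle is that, with semidefinite weights, a small switch has little influence on a large one. An offered certificate must therefore grow through many scales without getting stuck. For this we use a homogeneous quadratic form of Motzkin--Straus type~\cite{MS}; compare its use in~\cite{AZ}. Circuits are evaluated with decreasing weights, as in~\cite{Krentel}.

\paragraph{Links}
The following lemma lets large switches control small ones while keeping $W$ semidefinite.

\begin{lemma}\label{lem:links}
Let each switch $i$ of a system with $N$ switches have a \emph{radius} $r_i>0$. Let a set of \emph{links} $j\to i$ between distinct switches be given, with weights $w_{ji}$, such that $r_i\le r_j$ and $\abs{w_{ji}}\le r_ir_j$. Then one can add a positive semidefinite matrix to $W$ so that, in every state, the new field of each switch $i$ differs from
\[
h_i(s)+\sum_{j\to i}w_{ji}s_j
\]
by at most $3Nr_i^2$.
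\end{lemma}
\begin{proof}
For each link add $xx^{\mathsf T}$, where $x_i=r_i$, $x_j=w_{ji}/r_i$, and $x$ is zero elsewhere. The field of $i$ changes by $w_{ji}s_j+r_i^2s_i$. The field of $j$ changes by $w_{ji}s_i+x_j^2s_j$, which is at most $2r_j^2$ in absolute value. Each switch has at most $N$ incoming and $N$ outgoing links.
\end{proof}

\paragraph{Certificates}
Take a circuit of fan-in at most two that accepts $(x,y)$ if and only if $V(x)\ge y$, where $y$ is an $L$-bit number. We form a graph $G$ whose vertices come in groups. Each input bit has a group with one vertex per value. Each gate has a group with one vertex per row of its truth table; for the output gate we keep only the accepting rows. A vertex thus prescribes values for some inputs and gates. Two vertices are adjacent, written $u\sim v$, if their prescriptions conflict.

Let $G$ have $\nu$ vertices and $q\ge2$ groups. Each group is a clique, and the independent sets of size $q$ correspond exactly to the accepted pairs $(x,y)$. We call such a set the \emph{certificate of $(x,y)$}. Put
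\[
\eps=\frac1{12q},\qquad K=12\nu^2,\qquad\kappa=K\nu,\qquad\rho=1+\frac{4\eps}\kappa=1+\frac1{3q\kappa}.
\]
Let $a_0=0$, and for $t\ge1$ let $a_t=\rho^{t-1}$ and $\lambda_t=a_t-a_{t-1}$. Note that $2\eps a_t/\kappa\le\lambda_t\le a_t$.

\paragraph{Amplifiers}
The integer $T$ is fixed below. Put $A_\ell=\rho^{\ell T}$ for $0\le\ell\le L$. For $\ell\in[L]$, amplifier $\ell$ has a switch $(v,t)$ for each vertex $v$ and each $t\in[\ell T+1]$. Those with $t=\ell T+1$, that is $a_t=A_\ell$, are its \emph{top switches}. Within one amplifier we write
\[
z_v=\sum_t\lambda_ts_{v,t}\in[0,A_\ell],\qquad\zeta=\frac1{q-\frac12}\sum_vz_v,\qquad F_v=\zeta-z_v-K\sum_{u\sim v}z_u .
\]
We give $(v,t)$ the field $\lambda_t(F_v+\kappa z_v-\kappa a_t)$. This defines a switch system. Indeed, $F_v+\kappa z_v=(Qz)_v$, where $Q$ is a positive multiple of the all-ones matrix plus a symmetric, diagonally dominant matrix with diagonal $\kappa-1$. So $Q$ is positive semidefinite, and hence so is the weight matrix $(\lambda_t\lambda_{t'}Q_{vv'})$.

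\paragraph{Circuits}
Let $U_\ell$ be the set of vertices whose top switch in amplifier $\ell$ is on. Let $b_\ell=1$ if $U_\ell\ne\emptyset$, and $b_\ell=0$ otherwise. The query of amplifier $\ell$ is
\[
y_\ell=2^{\ell-1}+\sum_{\ell'>\ell}b_{\ell'}2^{\ell'-1}.
\]
A vertex is \emph{blocked} in amplifier $\ell$ if it prescribes a value for a bit of $y$ that disagrees with $y_\ell$. For $\ell\in[L]$, let $\mathcal C_\ell$ be a circuit that reads the top switches of the amplifiers $\ell'>\ell$ and outputs, for each vertex, whether it is blocked in amplifier $\ell$.

If all $b_\ell$ vanish, let $x^*$ be the zero string. Otherwise take the least $\ell$ with $b_\ell=1$, and set $x^*_i=1$ exactly if the input vertex ``$x_i=1$'' lies in $U_\ell$. The \emph{seed} of amplifier $\ell$ is the certificate of $(\nxt(x^*),y_\ell)$ if $V(\nxt(x^*))\ge y_\ell$, and it is empty otherwise. Let $\mathcal C_0$ be a circuit that reads all top switches and outputs the indicator vectors of all seeds. These definitions make sense in every state, and a seed never contains a blocked vertex.

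We build $\mathcal C_0,\dots,\mathcal C_L$ from NOR gates with at most two inputs, where a gate without inputs has the value $1$, and we make every output a gate. Their sizes are polynomial and do not depend on $T$. Each gate becomes a switch whose row of $W$ is zero before the links are added.

\paragraph{Scales}
Let $p$ be an upper bound on $\nu$, on $L$ and on the number of gates in each circuit. Put $B=2^p$ and $T=3q\kappa\,p(2p+3)$. Since $\rho^{3q\kappa}\ge2$, we have $A_{\ell+1}\ge B^{2p+3}A_\ell$. The total number $N$ of switches is bounded by a fixed polynomial in $p$. Taking $p$ larger than an absolute constant, we have $B>3N$ and $B\ge\kappa/\eps^2\ge2\kappa$.

An amplifier switch $(v,t)$ gets radius $a_t/B$. We number the gates of $\mathcal C_\ell$ from $1$ so that each gate has a smaller number than the gates feeding it, and give gate $i$ the radius $A_\ell B^{2i}$. The remaining thresholds and the links are as follows.
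\begin{itemize}
\item A gate of radius $r$ has threshold $-Br^2$ and a link of weight $-2Br^2$ from each of its inputs. Every such input, whether a gate or a top switch, has radius at least $B^2r$.
\item The output of $\mathcal C_\ell$ that blocks $v$ has a link of weight $-2\kappa A_\ell\lambda_t$ to every switch $(v,t)$ of amplifier $\ell$. This output has radius at least $A_\ell B^2$.
\item The output of $\mathcal C_0$ that puts $v$ into the seed of amplifier $\ell$ has a link of weight $2\kappa$ to the switch $(v,1)$ of that amplifier. This output has radius at least $B^2$.
\end{itemize}
By the stated bounds on the radii, all links satisfy the hypotheses of Lemma~\ref{lem:links}. Applying the lemma completes the construction. All numbers are rationals with polynomially many bits.

\subsection{Analysis}

Fix a stable state. A gate of radius $r$ with $j$ inputs on has the field $Br^2(1-2j)$, up to an error smaller than $Br^2$. Hence all gates have their correct values. For an amplifier switch $(v,t)$, the error is at most $a_t^2/B\le\eps a_t\lambda_t$. Using brackets for indicators, we conclude that
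\begin{equation}\label{eq:amp}
F_v+\kappa(z_v-a_t)+2\kappa\,[t=1,\ v\text{ in the seed}]-2\kappa A_\ell\,[v\text{ blocked}]
\end{equation}
is at least $-\eps a_t$ if $(v,t)$ is on, and at most $\eps a_t$ if it is off.

\begin{lemma}\label{lem:amp}
The set $U_\ell$ is either empty or the certificate of a pair $(x,y_\ell)$. If the seed of amplifier $\ell$ is nonempty, then so is $U_\ell$.
\end{lemma}
\begin{proof}
Since $F_v+\kappa z_v\le(\nu+\kappa)A_\ell\le2\kappa A_\ell$, all switches of a blocked vertex are off. If $v$ is not blocked, $(v,t)$ is off and $(v,t+1)$ is on, then
\[
(\kappa-\eps)\rho a_t\le F_v+\kappa z_v\le(\kappa+\eps)a_t ,
\]
which contradicts the choice of $\rho$. So the switches of $v$ that are on form an initial segment, and $z_v=a_t$, where $t$ is their number.

Let $U=\{v:z_v>0\}$. Call $v\in U$ \emph{exceptional} if it is in the seed and $z_v=1$. Applying~\eqref{eq:amp} to the last switch that is on and to the first that is off, we obtain the following.
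\begin{enumerate}
\item[(a)] If $v\in U$ is not exceptional, then $(1-\eps)z_v+K\sum_{u\sim v}z_u\le\zeta$.
\item[(b)] Every $v\in U$ satisfies $K\sum_{u\sim v}z_u\le\zeta+2\kappa$.
\item[(c)] If $0<z_v<A_\ell$, then $F_v\le\kappa(\rho-1)z_v+\eps\rho z_v\le6\eps z_v$.
\item[(d)] A seed vertex $v\notin U$ has $F_v\le\eps-\kappa<0$, and therefore has a neighbour in $U$.
\end{enumerate}
If $U$ is empty, then so is $U_\ell$, and by (d) so is the seed. Assume from now on that $U\ne\emptyset$. We show that $U=U_\ell$ and that $U$ is a certificate.

First, $\zeta\ge1-\eps$. If $U$ has a vertex outside the seed, this follows from (a). Otherwise the seed is nonempty and contains $U$. It is independent, so by (d) it equals $U$, and $\zeta\ge q/(q-\frac12)$. With (a), we get
\begin{equation}\label{eq:cap}
z_v\le\zeta/(1-\eps)\qquad\text{for all }v .
\end{equation}

Next, we bound the total value of the vertices of $U$ that have a neighbour in $U$. If $U$ contains an edge, one of its endpoints is outside the seed, and (a) gives $\zeta\ge K$. By (b), every vertex $u$ with a neighbour in $U$ then satisfies $Kz_u\le\zeta+2K\nu\le3\nu\zeta$. So these vertices have total value at most $3\nu^2\zeta/K=\zeta/4$.

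Suppose that at most $q-1$ vertices of $U$ have no neighbour in $U$. Then~\eqref{eq:cap} yields the contradiction
\[
\Big(q-\frac12\Big)\zeta=\sum_vz_v\le\frac{q-1}{1-\eps}\,\zeta+\frac\zeta4\le\Big(q-1+\frac16+\frac14\Big)\zeta .
\]
Hence $q$ vertices of $U$, one in each group, have no neighbour in $U$. As the groups are cliques, $U$ has no other vertices. So $U$ is a certificate. It contains no blocked vertex, so it belongs to a pair $(x,y_\ell)$.

Finally, let $v\in U$ have the least value $z_v$. Then
\[
F_v=\zeta-z_v\ge\frac{z_v}{2q-1}>6\eps z_v .
\]
By (c), $z_v=A_\ell$. Thus all vertices of $U$ have their top switch on, and $U=U_\ell$.
\end{proof}

\begin{lemma}\label{lem:solution}
In every stable state, $V(\nxt(x^*))\le V(x^*)$.
\end{lemma}
\begin{proof}
Let $\beta=\sum_\ell b_\ell2^{\ell-1}$. If $\beta>0$, the least $\ell$ with $b_\ell=1$ has $y_\ell=\beta$. By Lemma~\ref{lem:amp}, $U_\ell$ is the certificate of $(x^*,\beta)$, so $V(x^*)\ge\beta$. This inequality is trivial if $\beta=0$.

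Suppose that $V(\nxt(x^*))>\beta$. Then $\beta<2^L-1$, so there is a least $\ell$ with $b_\ell=0$, and it has $y_\ell=\beta+1$. The seed of this amplifier is nonempty. Lemma~\ref{lem:amp} gives $b_\ell=1$, a contradiction. Hence $V(\nxt(x^*))\le\beta\le V(x^*)$.
\end{proof}

\begin{theorem}\label{thm:pls}
Given $n$ point sequences and a length $k$, computing a fixed point of DBA is PLS-complete. This holds for $d=1$ and $m=k+2$, and also for $k=6$, $m=8$ and unbounded $d$. In both cases, computing a local minimizer of $\mathcal F$ on $(\RR^d)^k$ is PLS-hard.
\end{theorem}
\begin{proof}
For membership, take the assignment maps as solutions and $I_\pi$ as the cost. These costs have a common denominator with polynomially many bits, since $\abs{S_j(\pi)}\le nm$. The dynamic program for DTW decides whether $\pi$ is a fixed point. If it is not, the program returns a map $\pi'$ with $I_{\pi'}\le\Psi_{\pi'}(C_\pi)<I_\pi$, which we take as the only neighbour of $\pi$. Fixed points get no neighbour.

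For hardness, apply Theorem~\ref{thm:sim} to the system constructed above. Any fixed point gives a stable state, and by Lemma~\ref{lem:solution} that state gives a solution $x^*$. By Section~\ref{sec:dba}, a local minimizer has the form $C_\pi$, so it has polynomial bit size, and any optimal map for it is a fixed point.
\end{proof}

\section{Conclusions}

Reaching a fixed point of DBA is as hard as any problem in PLS, already for univariate time series. Unless PLS can be solved in polynomial time, no polynomial-time initialization can guarantee polynomially many iterations, and no other algorithm can efficiently deliver what DBA delivers. After a small random perturbation the task takes polynomial time for any number of sequences. To achieve this, it is enough to update the mean after each alignment.

Our smoothed bound concerns the cyclic variant and makes no claim about unmodified DBA. There, many sequences change their paths at once and their effects can cancel, so Lemma~\ref{lem:twopass} does not apply. Our hard instances use numbers of high precision and many sequences. In particular, Theorem~\ref{thm:lower} does not subsume the bound of~\cite{BDER} for $n=2$. We have not determined the exact exponent between $d(k-5)-1$ and $dk$, the correct dependence on $m$, or whether the hardness persists for $k=m$.

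\end{document}
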